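\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\Ent}{\mathbf{Ent}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cube}{\{\pm1\}^n}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\loc}{\mathsf{loc}}
\newcommand{\pth}{\mathsf{path}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tOm}{\widetilde{\Omega}}
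\newcommand{\tTh}{\widetilde{\Theta}}

\title{Quadratic Lower Bounds for Sampling and Identity-Testing\\ With Approximate Tensorization of Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gay, He, Kocurek, and O'Donnell showed that mixtures of few distributions with \emph{approximate tensorization of entropy} (ATE) can be sampled from data, and identity-tested in KL-divergence from coordinate conditional samples, at a cost nearly linear in the dimension $n$. They asked whether other $\Phi$-divergences can be tested as well.

We determine what happens when entropy is replaced in either the hypothesis or the conclusion. We work with distributions on $\cube$ whose single-site conditional probabilities are at least a constant, and our testing lower bounds assume that the distance $\eps$ lies between $e^{-\sqrt n}$ and a constant.
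\begin{enumerate}
\item For every $c>1$ we construct a distribution with \emph{approximate tensorization of variance} (ATV) with constant $c$ for which both tasks have nearly quadratic cost. Glauber dynamics needs time $\tOm(n^2)$ even when initialized from $\exp(\tOm(n))$ samples, and every adaptive KL-tester needs $\tOm(n^2/\eps)$ queries. Since $\tO(n^2/\eps)$ queries suffice with no tensorization at all, a nearly perfect spectral gap saves at most polylogarithmic factors in the worst case.
\item We answer the question about $\Phi$-divergences. Let $\psi(r)=e^{-r}\Phi(e^r)$. For regular $\Phi$ with $\psi(2r)=O(\psi(r))$, and for mixtures of up to $n^2$ components, the query complexity is $\tTh(\frac n\eps\max_{1\le r\le n}\psi(r)/r)$ under ATE and $\tTh(n\psi(n)/\eps)$ under ATV. If the unknown distribution is also promised to have bounded conditionals, KL-testing under ATV takes $\tTh(n^{3/2}/\eps)$ queries. Testing in $\chi^2$-divergence takes exponentially many.
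\end{enumerate}
\end{abstract}

\section{Introduction}

\subsection{Approximate Tensorization of Entropy and of Variance}

Let $\mu$ be a distribution on $\cube$. The \emph{edge} $\ell=(x,i)$ consists of $x$ and the point obtained by flipping $x_i$, and $\mu|_\ell$ is $\mu$ conditioned on this pair. We call $\mu$ \emph{$\eta$-balanced} if every $\mu|_\ell$ gives probability at least $\eta$ to both endpoints. This implies $\min_x\mu(x)\ge\eta^n$. There are two standard measures of how much a function varies along edges:
\[
\cL_\mu[f]=\sum_{i=1}^n\E_{x\sim\mu}\,\Ent_{\mu|_{(x,i)}}[f],
\qquad
\cV_\mu[f]=\sum_{i=1}^n\E_{x\sim\mu}\,\Var_{\mu|_{(x,i)}}[f].
\]
Here $\Ent[f]=\E[f\log f]-\E[f]\log\E[f]$, and logarithms are natural.

\begin{definition}
The distribution $\mu$ is \emph{$c$-ATE} if $\Ent_\mu[f]\le c\,\cL_\mu[f]$ for all $f\ge0$. It is \emph{$c$-ATV} if $\Var_\mu[f]\le c\,\cV_\mu[f]$ for all $f$.
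\end{definition}

Expanding around a constant function shows that $c$-ATE implies $c$-ATV \cite{CMT15}. Product distributions satisfy both with $c=1$.

Throughout, $c>1$ and $0<\eta<1/2$ are fixed. Hidden constants may depend on them and on the divergence being tested. A tilde hides factors polylogarithmic in $nk/\eps$, where $k$ is the number of mixture components.

\paragraph{Sampling.}
Glauber dynamics resamples a uniformly random coordinate at rate one, and we write $P_t$ for its semigroup. The condition $c$-ATV says exactly that its spectral gap is at least $1/(cn)$. A \emph{data-based initialization} starts the chain from the empirical distribution of independent samples from $\mu$.

\paragraph{Identity-Testing.}
In the model of Blanca, Chen, \v{S}tefankovi\v{c}, and Vigoda \cite{BCSV23}, a tester knows $\mu$ and has two oracles for an unknown distribution $\pi$. The \emph{General Oracle} returns a sample from $\pi$. The \emph{Coordinate Oracle} takes an edge $\ell$ and returns a sample from $\pi|_\ell$, or an arbitrary answer if $\pi(\ell)=0$. With probability at least $2/3$, the tester must accept if $\pi=\mu$ and reject if the divergence of $\pi$ from $\mu$ is at least $\eps$. Testers may be adaptive, and we count only their oracle calls. When $\mu$ is a mixture, its decomposition is known.

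Our starting point is the following theorem, stated for the parameters we consider.

\begin{theorem}[\cite{GHKO25}]\label{thm:ghko}
Let $\mu=\sum_{a=1}^k\rho(a)\mu_a$ be $\eta$-balanced, with every $\mu_a$ being $c$-ATE. With probability $0.99$, Glauber dynamics initialized from $O(k/\eps)$ samples reaches KL-divergence $\eps$ in time $O(n\log(n/\eps))$. Moreover, $\mu$ can be tested in KL-divergence with $\tO(n/\eps)+O(\sqrt k\log(1/\min_a\rho(a))/\eps)$ queries.
\end{theorem}

\subsection{Replacing Entropy, and Our Results}

Entropy enters Theorem~\ref{thm:ghko} twice: in the inequality that is assumed, and in the divergence that is controlled. We ask whether either occurrence can be changed.

The natural weaker assumption is ATV. One might hope that it is enough, because both algorithms start from random samples, so a defect confined to a rare region need not hurt them. We show that it is not enough, already for $k=1$.

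\begin{theorem}\label{thm:sampling}
For all large $n$ there is an $\eta$-balanced $c$-ATV distribution $\mu$ on $\cube$ with the following property, for a constant $a>0$. Let $\hat\pi$ be the empirical distribution of at most $\exp(an/\log^2n)$ independent samples from $\mu$, and let $t\le an^2/\log^4n$. Then $\TV(P_t\hat\pi,\mu)=1-o(1)$ with probability $1-o(1)$.
\end{theorem}

The spectral gap gives mixing in time $O(n^2)$ from every starting point. So the data save at most polylogarithmic factors here. Our main lower bound uses the same distribution.

\begin{theorem}\label{thm:KL}
For the distribution $\mu$ of Theorem~\ref{thm:sampling} and $e^{-\sqrt n}\le\eps\le1$, every tester in KL-divergence makes
\[
\Omega\Big(\frac{n^2}{\eps\log^3n}\Big)
\]
queries. Conversely, every $\eta$-balanced distribution on $\cube$ can be tested in KL-divergence with $\tO(n^2/\eps)$ queries.
\end{theorem}

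\begin{remark}
The condition $c>1$ cannot be relaxed. Applying $1$-ATV to $\sum_i s_ix_i$ with random signs $s_i$ gives $\sum_i\Var[x_i]\le\sum_i\E\,\Var[x_i\mid x_{\setminus i}]$. This forces $\mu$ to be a product distribution.
\end{remark}

We turn to the divergence. Gay et al.\ \cite{GHKO25} left open whether their tester has analogues for the divergences $D_\Phi(\pi\|\mu)=\E_\mu[\Phi(\pi/\mu)]$. The answer depends only on the growth of $\Phi$.

\begin{definition}
A convex function $\Phi:[0,\infty)\to[0,\infty)$ is \emph{regular} if it is $C^2$ near $1$, with $\Phi(1)=\Phi'(1)=0$ and $\Phi''(1)>0$. Its \emph{profile} is $\psi(r)=e^{-r}\Phi(e^r)$, which by convexity is positive and nondecreasing for $r>0$. A regular $\Phi$ is \emph{moderate} if $\psi(2r)=O(\psi(r))$ for $r\ge1$. In that case $\psi$ grows at most polynomially.
\end{definition}

Squared Hellinger distance and Jensen--Shannon divergence have $\psi(r)=\Theta(1)$. KL-divergence has $\psi(r)=\Theta(r)$, and $\chi^2$-divergence has $\psi(r)=\Theta(e^r)$.

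\begin{theorem}\label{thm:Phi}
Let $\Phi$ be moderate. Consider testing, in $\Phi$-divergence, an $\eta$-balanced mixture of $k$ distributions on $\cube$ under one of the following assumptions.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{llccc}
\hline
 & Assumption & $N$ & Hellinger & KL\\
\hline
\textup{(E)} & components are $c$-ATE & $\max_{1\le r\le n}\psi(r)\,n/r$ & $n$ & $n$\\
\textup{(V)} & components are $c$-ATV & $n\,\psi(n)$ & $n$ & $n^2$\\
\textup{(B)} & \textup{(V)}, and $\pi$ is $\eta$-balanced & $\max_{\sqrt n\le r\le n}\psi(r)\,n^2/r^2$ & $n$ & $n^{3/2}$\\
\hline
\end{tabular}
\end{center}
In each case $\tO((N+\sqrt k)/\eps)$ queries suffice for all $0<\eps\le1$. For large $n$ and $e^{-\sqrt n}\le\eps\le\min\{1,\psi(1)/3\}$, some $\mu$ with $k=1$ requires $\tOm(N/\eps)$ queries. In this range the worst-case complexity is therefore $\tTh(N/\eps)$ for all $k\le n^2$.
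\end{theorem}

The last two columns give the order of $N$ for two divergences. Up to logarithmic factors, KL is the strongest moderate divergence that can be tested with linearly many queries under ATE, and Hellinger is the strongest under ATV. The upper bounds do not depend on the smallest mixing weight. Profiles that grow faster than every polynomial are ruled out by a simple example.

\begin{proposition}\label{prop:fast}
For regular $\Phi$, $n\ge3$, and $0<\eps\le\psi(1)/3$, testing the uniform distribution in $\Phi$-divergence requires $\Omega(\min\{\psi(n/3)/\eps,\,e^{n/3}\})$ queries. In particular, $\chi^2$-testing requires $2^{\Omega(n)}$ queries.
\end{proposition}

Our main example is a noisy embedding into the cube of a flat torus of dimension $d=\tTh(n)$. The torus comes from a lattice with no short vectors and no short dual vectors. The dual condition gives it a spectral gap of order $d$, which is large enough to pay for an embedding that stretches unit distance to Hamming distance $\tOm(n)$. The primal condition makes the torus Euclidean up to radius of order $\sqrt d$. A ball of that radius has measure $e^{-\Omega(d)}$, and it grows by only a factor $e^{O(\sqrt d)}$ when thickened by one unit. Thus almost every point of the cube, under $\mu$, lies in an exponentially small set whose Hamming neighborhoods grow very slowly. Glauber dynamics is slow to leave these sets, and a tester is slow to notice extra mass placed on them.

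\subsection{Related Work in Sampling}

Koehler, Lee, and Vuong \cite{KLV24} and Huang, Mohanty, Rajaraman, and Wu \cite{HMRW24} analyzed data-based initialization for components that satisfy Poincar\'e inequalities. The resulting times carry a factor $\log(1/\min_x\mu(x))$, which \cite{GHKO25} replaces by its logarithm under an entropic hypothesis. Theorem~\ref{thm:sampling} shows that some stronger hypothesis is needed for this improvement, even for balanced distributions.

For general Markov chains, bounded-degree expanders already separate the relaxation time from the mixing time out of a typical state. The difficulty here is to achieve this with single-site updates, nearly fair conditionals, and nearly the spectral gap of a product measure. Our example has interactions of unbounded degree. For bounded-degree spin systems with bounded marginals, spectral independence under all pinnings does imply ATE \cite{CLV21}.

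We borrow two ideas about lattices. Khot and Naor \cite{KN06} used Poincar\'e inequalities on flat tori without short dual vectors to prove nonembeddability theorems. Aharonov and Regev \cite{AR05} measured distance to a lattice by an average of cosines with Gaussian dual frequencies, building on estimates of Banaszczyk \cite{Ban93}. Lemma~\ref{lem:freq} is a version of their construction.

\subsection{Related Work in Testing}

The closest works are \cite{BCSV23} and \cite{GHKO25}. The former gives an $\tO(n/\eps)$ tester for one ATE distribution and an $\Omega(n/\eps)$ lower bound for the uniform distribution. So the KL entry of row (E) is known, apart from the dependence on the mixing weights. Blanca et al.\ also prove computational hardness for antiferromagnetic Ising models at low temperature. Our lower bounds are information-theoretic, and we know of no earlier superlinear one for KL-testing a balanced distribution with an optimal spectral gap.

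Other conditional oracles allow arbitrary sets or pairs \cite{CRS15,Nar21}, subcubes \cite{CCKLW21}, or sets chosen non-adaptively \cite{Kam26}. Our lower bounds concern only the Coordinate Oracle together with the General Oracle.

Our upper bounds are assembled from known tools. These are the chain rule and posterior labels of \cite{GHKO25}, the Hellinger tester of \cite{DKW18}, and Levin's dyadic search \cite{Gol17} as used in \cite{BCSV23}. Applying a Poincar\'e inequality to the square root of a density is classical; see \cite{GLWY09}. Comparing a sample of $\pi$ with a sample of $\mu$ goes back to \cite{CRS15}. In the lower bound, we combine the exponential mechanism \cite{MT07} with cuts at a random radius, as in \cite{CKR05}.

\section{A Mixture Indexed by a Flat Torus}\label{sec:torus}

We will use the following fact for both finite and continuous mixtures. It follows from the law of total variance, or the chain rule for entropy, on each edge; see \cite{GHKO25}.

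\begin{fact}\label{fact:concave}
If $\mu=\E_a[\mu_a]$, then $\E_a\cV_{\mu_a}[f]\le\cV_\mu[f]$, and $\E_a\cL_{\mu_a}[f]\le\cL_\mu[f]$ for $f\ge0$.
\end{fact}

\subsection{The Construction}

\begin{theorem}[Conway and Thompson; {\cite[Chapter II, Theorem 9.5]{MH73}}]\label{thm:CT}
For all large $d$ there is a lattice $\Lambda\subset\R^d$ that equals its dual and satisfies $|w|^2\ge d/20$ for all nonzero $w\in\Lambda$.
\end{theorem}

The torus $\T=\R^d/\Lambda$ has volume $1$. Write $\|y\|$ for the Euclidean distance from $y$ to $\Lambda$. The characters of $\T$ are $e^{2\pi i\langle w,y\rangle}$ for $w\in\Lambda$, so every smooth $h:\T\to\R$ satisfies
\begin{equation}\label{eq:poincare}
\Var_\T[h]\le\frac{20}{4\pi^2d}\,\E_\T|\nabla h|^2 .
\end{equation}
For fixed $\zeta\in(0,1)$ and large $d$, the torus has a $\zeta$-net of size at most $d^d$. Indeed, the balls of radius $\zeta/2$ around a maximal $\zeta$-separated set are disjoint, and each contains a cube of side $\zeta/\sqrt d$.

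\begin{lemma}\label{lem:freq}
There is an absolute constant $C_0$ such that, for large $d$ and $m\ge C_0d\log d$, there are $w_1,\dots,w_m\in\Lambda$ satisfying:
\begin{enumerate}
\item $\sum_j\langle w_j,\xi\rangle^2\le C_0m|\xi|^2$ for all $\xi\in\R^d$;
\item $F(y):=\frac1m\sum_j\cos(2\pi\langle w_j,y\rangle)\le0.1$ whenever $\|y\|\ge1$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app}. Fix $\beta\in(0,1/2]$ with $\frac{1-\beta}2>\eta$ and $\frac{1+\beta}{1-\beta}<c$. For large constants $C_1,C_2$, put $m=\lceil C_1d\log d\rceil$ and $L=\lceil C_2m/d\rceil$, where $d$ is the largest integer for which $2mL\le n$. Then
\[
d=\Theta(n/\log^2n),\qquad m=\Theta(n/\log n).
\]
Whenever we use this construction, $n$ is assumed to be large.

Define $\theta:\T\to[-\beta,\beta]^{2m}$ by
\[
\theta(y)=\beta\,\big(\cos2\pi\langle w_j,y\rangle,\ \sin2\pi\langle w_j,y\rangle\big)_{j\le m}.
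\]
This map is $2\pi\beta\sqrt{C_0m}$-Lipschitz, and $\langle\theta(y),\theta(y')\rangle=\beta^2mF(y-y')$. Split $[n]$ into $2m$ blocks of size at least $L$, and let $\chi_j(x)$ be the product of the coordinates of $x$ in block $j$. Our distribution is
\begin{equation}\label{eq:mu}
\mu=\int_\T\mu_{\theta(y)}\,dy,\qquad\text{where}\qquad
\mu_\theta(x)=2^{-n}\prod_{j=1}^{2m}\big(1+\theta_j\chi_j(x)\big).
\end{equation}

\subsection{Tensorization of Variance}

\begin{lemma}\label{lem:ATV}
The distribution $\mu$ is $\frac{1-\beta}2$-balanced and $c$-ATV.
\end{lemma}

\begin{proof}
The conditional probabilities of $\mu_\theta$ on an edge are $(1\pm\theta_j)/2$. Those of $\mu$ are averages of these, which proves the first claim.

For the second, let $G(\theta)=\E_{\mu_\theta}[f]$. Then
\begin{equation}\label{eq:total}
\Var_\mu[f]=\E_y\Var_{\mu_{\theta(y)}}[f]+\Var_y[G(\theta(y))].
\end{equation}
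Each block of $\mu_\theta$ has density in $[1-\beta,1+\beta]$ with respect to the uniform distribution, which is $1$-ATV. Both the variance and each summand of $\cV$ are minima of $\E[(f-h)^2]$ over a fixed class of functions $h$. Hence each block is $\frac{1+\beta}{1-\beta}$-ATV. The blocks are independent, so the Efron--Stein inequality shows that $\mu_\theta$ is $\frac{1+\beta}{1-\beta}$-ATV as well.

For the last term of \eqref{eq:total}, differentiation gives
\[
\partial_jG(\theta)=\frac{\E_{\mu_\theta}[f\cdot(\chi_j-\theta_j)]}{1-\theta_j^2}.
\]
Let $i$ be any coordinate in block $j$. On every edge in direction $i$, the variable $\chi_j$ has conditional mean $\theta_j$ and conditional variance $1-\theta_j^2$. By Cauchy--Schwarz,
\[
(\partial_jG(\theta))^2\le\frac1{1-\beta^2}\,\E_{x\sim\mu_\theta}\Var_{\mu_\theta|_{(x,i)}}[f].
\]
Averaging over $i$ in the block and summing over $j$ gives $|\nabla G(\theta)|^2\le\frac2L\cV_{\mu_\theta}[f]$. Now \eqref{eq:poincare} and the Lipschitz bound on $\theta$ give
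\[
\Var_y[G(\theta(y))]\le\frac{20}{4\pi^2d}\cdot4\pi^2\beta^2C_0m\cdot\frac2L\,\E_y\cV_{\mu_{\theta(y)}}[f]
\le\frac{10C_0}{C_2}\,\E_y\cV_{\mu_{\theta(y)}}[f].
\]
By Fact~\ref{fact:concave}, $\mu$ is ATV with constant $\frac{1+\beta}{1-\beta}+\frac{10C_0}{C_2}$. This is at most $c$ for large $C_2$.
\end{proof}

\subsection{Recovering the Point of the Torus}

Let $\tau=d^{-d}$ and $b=4\lfloor\beta m/20\rfloor=\Theta(n/\log n)$.

\begin{lemma}\label{lem:decode}
There are a set $\cG\subseteq\cube$ and a map $Y:\cG\to\T$ with the following properties.
\begin{enumerate}
\item If $x,x'\in\cG$ have Hamming distance at most $b$, then $\|Y(x)-Y(x')\|\le1$.
\item For every $y\in\T$, a sample $x\sim\mu_{\theta(y)}$ satisfies $x\in\cG$ and $\|Y(x)-y\|\le1$, except with probability at most $\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define the score $s_x(y)=\langle\chi(x),\theta(y)\rangle/(\beta^2m)$. Say that $x$ \emph{decodes to} $y$ if $s_x(y)\ge0.8$ and $s_x(y')\le0.3$ whenever $\|y'-y\|\ge1$. Let $\cG$ consist of the points that decode to some $y$, and let $Y(x)$ be one such $y$.

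Flipping at most $b$ coordinates changes each score by at most $2b/(\beta m)\le0.4$. In the setting of the first claim we thus have $s_x(Y(x'))\ge0.4$, and so $\|Y(x')-Y(x)\|<1$.

For the second claim, the parities $\chi_j(x)$ are independent and $\E\,s_x(y')=F(y-y')$. By Hoeffding's inequality, each score is within $0.1$ of its mean except with probability $2e^{-\beta^2m/400}$. The function $y'\mapsto s_x(y')-F(y-y')$ is $O(1/\beta)$-Lipschitz. Take a union bound over a net at a small constant scale. All scores are then within $0.2$ of their means, except with probability $2d^de^{-\beta^2m/400}$, which is at most $\tau$ for large $C_1$. On this event $x$ decodes to $y$, by Lemma~\ref{lem:freq}. Since $s_x(Y(x))\ge0.8$, we also get $\|Y(x)-y\|<1$.
\end{proof}

Let $v(s)$ be the volume of a ball of radius $s$ in $\T$, and set
\[
R=e^{-15}\sqrt d,\qquad v=v(R),\qquad g=3d/R=\Theta(\sqrt d).
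\]
Balls of radius at most $10R$ are Euclidean, by Theorem~\ref{thm:CT}. The Euclidean unit ball has volume between $(2/\sqrt d)^d$ and $(2\pi e/d)^{d/2}$. Therefore
\begin{equation}\label{eq:volumes}
e^{-15d}\le v\le v(10R)\le e^{-11d},\qquad
e^{-2g/3}v\le v(R-1)\le v(R+2)\le e^{2g/3}v.
\end{equation}
The error $\tau$ is smaller than any fixed power of $v$. So Lemma~\ref{lem:decode} gives, for every $z\in\T$,
\begin{equation}\label{eq:balls}
e^{-g}v\le\mu\{x\in\cG:\|Y(x)-z\|\le R\}\le\mu\{x\in\cG:\|Y(x)-z\|\le R+1\}\le e^gv .
\end{equation}

\section{Slow Mixing from Data-Based Initializations}

We use the Carne--Varopoulos bound.

\begin{theorem}[{\cite{Car85}; see \cite[Theorem 13.4]{LP16}}]\label{thm:CV}
Let $P$ be a Markov chain that is reversible with respect to $\nu$. If going from $x$ to $x'$ requires at least $h$ transitions, then $\nu(x)P^s(x,x')\le2\sqrt{\nu(x)\nu(x')}\,e^{-h^2/(2s)}$ for all $s\ge1$.
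\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:sampling}]
Take $\mu$ from \eqref{eq:mu}. It is $\eta$-balanced and $c$-ATV by Lemma~\ref{lem:ATV}. Along a path inside $\cG$, the value of $Y$ moves by at most $1$ in any $b$ steps. So a path inside $\cG$ that moves $Y$ by more than $R$ has length at least $h:=b(R-1)$. Note that $h^2=\Theta(n^3/\log^4n)$.

Run the discrete-time Glauber chain from $X_0\sim\mu$ for $s\le h^2/(2n)$ steps. It visits the complement of $\cG$ with probability at most $(s+1)\tau$. Until then it agrees with the chain that rejects all moves out of $\cG$, which is reversible with respect to the restriction of $\mu$ to $\cG$. Apply Theorem~\ref{thm:CV} to that chain and use $(\sum_x\sqrt{\mu(x)})^2\le2^n$. We find that $X_0,X_s\in\cG$ and $\|Y(X_s)-Y(X_0)\|\le R$, except with probability
\[
(s+1)\tau+2^{n+1}e^{-n}=o(1).
\]
The same holds at any continuous time $t\le h^2/(4n)$, since the number of steps is Poisson with mean $t$.

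Now let the data be $x_1,\dots,x_M$ with $M\le e^d$. Let $S$ be the set of $x\in\cG$ such that $\|Y(x)-Y(x_j)\|\le R$ for some $x_j\in\cG$. By \eqref{eq:volumes} and \eqref{eq:balls}, $\mu(S)\le Me^gv=o(1)$. Each $x_j$ has law $\mu$, so the previous paragraph shows that $(P_t\hat\pi)(S)$ has expectation $1-o(1)$. Markov's inequality finishes the proof.
\end{proof}

\section{Identity-Testing in $\Phi$-Divergence}

Throughout this section $f=\pi/\mu$. Jensen's inequality and $\Phi\ge0$ show that, for any set $S$ and any $r>0$,
\begin{equation}\label{eq:far}
\pi(S)\ge e^r\mu(S)\quad\Longrightarrow\quad D_\Phi(\pi\|\mu)\ge\mu(S)\,\Phi\Big(\frac{\pi(S)}{\mu(S)}\Big)\ge\pi(S)\,\psi(r).
\end{equation}

\paragraph{Proof Overview.}
By \eqref{eq:far}, an adversary reaches divergence $\eps$ by placing mass $p\approx\eps/\psi(r)$ on bumps where $f\approx e^r$. If there are many bumps and each is centered at a typical point, then the General Oracle alone reveals nothing. A tester must then investigate about $1/p$ samples, and what matters is the cost of each investigation.

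Under ATE, a bump of height $e^r$ has a large boundary, and the cost is about $n/r$. For the torus, we let $\log f$ decrease by only about $1/\sqrt n$ per step. This is enough to keep the bump concentrated, because neighborhoods grow slowly. We then cut the bump off with a cliff at a random depth. Detecting the slope costs about $n$ queries, and so does finding the cliff, even when $r$ is nearly $n$. If $\pi$ must be balanced, tall cliffs are unavailable. The slope must then reach $r/n$, which caps the cost at about $n^2/r^2$.

The next three propositions make this precise. The first uses the notation of Section~\ref{sec:torus}.

\begin{proposition}\label{prop:torus}
Let $\mu$ be given by \eqref{eq:mu}, and let $4g\le r\le d$ and $e^{-d}\le p\le1$. Testing $\mu$ in $\Phi$-divergence with $\eps=\frac p3\psi(r/2)$ requires $\Omega(b/p)$ queries. If $\pi$ is promised to be $\eta$-balanced, it requires $\Omega(\min\{b,b^2/r^2\}/p)$ queries.
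\end{proposition}

\begin{proposition}\label{prop:uniform}
Let $\mu$ be uniform, let $n$ be large, and let $e^{-2\sqrt n}\le p\le1$. Let $r$ be an integer with $C\log(n/p)\le r\le n$, where $C$ is a large absolute constant. Testing $\mu$ in $\Phi$-divergence with $\eps=\frac p2\psi(r/2)$ requires $\Omega(n/(rp))$ queries.
\end{proposition}

\begin{proposition}\label{prop:upper}
The upper bounds in Theorems~\ref{thm:KL} and~\ref{thm:Phi} hold.
\end{proposition}

\begin{proof}[Proof of Theorems~\ref{thm:KL} and~\ref{thm:Phi}]
It remains to choose $r$ in the lower bounds. The value of $p$ is then determined by $\eps$. It lies in the allowed range by the assumptions on $\eps$ and the polynomial growth of $\psi$.

For (V), take $r=d$ in Proposition~\ref{prop:torus}. This gives $\Omega(b\,\psi(d/2)/\eps)$, which is $\tOm(n\psi(n)/\eps)$ since $\Phi$ is moderate. For KL-divergence it is $\Omega(bd/\eps)=\Omega(n^2/(\eps\log^3n))$.

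For (B), let $r^*\in[\sqrt n,n]$ attain the maximum that defines $N$, and take $r=\min\{r^*,d\}$. Then $r\ge4g$ and $r^*/r=O(\log^2n)$. Since $n^2/(r^*)^2\le n$, the bound $\Omega(\min\{b,b^2/r^2\}\psi(r/2)/\eps)$ is $\tOm(N/\eps)$.

For (E), let $r^*\in[1,n]$ attain the maximum. Take $r=\lceil\max\{r^*,C'\log(n/\eps)\}\rceil$ in Proposition~\ref{prop:uniform}, for a large constant $C'$. This gives $\Omega(n\psi(r/2)/(r\eps))=\tOm(N/\eps)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:torus}}

Set the slope to $\kappa=16g/b$ for the first claim, and to $\kappa=8r/b$ for the second. In both cases $\kappa b\ge16g$ and $\kappa=o(1)$. We show that no tester succeeds with
\begin{equation}\label{eq:Q}
Q\le10^{-3}\min\{b,\kappa^{-2}\}/p
\end{equation}
queries. This proves both claims, since $\kappa^{-2}=\Theta(b^2/d)=\Omega(b)$ in the first case.

\subsubsection{Bumps That Average to $\mu$}

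For $z\in\T$, let $A_z=\{x\in\cG:\|Y(x)-z\|\le R\}$, and let $\dist_z(x)$ be the Hamming distance from $x$ to $A_z$. Lemma~\ref{lem:decode} gives
\begin{equation}\label{eq:near}
x\in\cG\ \text{ and }\ \dist_z(x)\le b\quad\Longrightarrow\quad\|Y(x)-z\|\le R+1.
\end{equation}
Say that $z$ \emph{touches} an edge if $\dist_z<b/2$ at one of its endpoints. The next fact holds for every edge, including those outside $\cG$.

\begin{fact}\label{fact:touch}
The points of $\T$ that touch a given edge lie in a single ball of radius $R+1$.
\end{fact}

\begin{proof}
Fix an endpoint $x$. If $z$ touches the edge, then $A_z$ contains a point within distance $b/2$ of $x$. Fix one such point $x_0\in\cG$, for one such $z$. Every touching $z$ then has $\dist_z(x_0)\le b$, and \eqref{eq:near} applies.
\end{proof}

For $x\in\cG$, define
\[
Z(x)=\int_\T e^{-\kappa\,\dist_z(x)}\,\mathbf 1[\dist_z(x)\le b/4]\,dz .
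\]
The integrand is $1$ when $\|z-Y(x)\|\le R$, and it is $0$ when $\|z-Y(x)\|>R+1$. Hence $v\le Z(x)\le e^gv$.

\begin{lemma}\label{lem:Z}
The function $Z$ extends to all of $\cube$ so that $v\le Z\le e^gv$ and $\log Z$ is $2\kappa$-Lipschitz.
\end{lemma}

\begin{proof}
Let $x,x'\in\cG$ be at distance $s\ge1$. Use $e^{-\kappa\,\dist_z(x)}\le e^{\kappa s}e^{-\kappa\,\dist_z(x')}$, and split the integral for $Z(x)$ according to whether $\dist_z(x')\le b/4$. Its support has volume at most $e^gv$, so
\[
Z(x)\le e^{\kappa s}\big(Z(x')+e^{-\kappa b/4}e^gv\big)\le e^{\kappa s}(1+e^{-3g})Z(x')\le e^{2\kappa s}Z(x').
\]
The last step uses $e^{-3g}\le1/n\le\kappa$. So $\log Z$ is $2\kappa$-Lipschitz on $\cG$. A real Lipschitz function on a subset of a metric space extends with the same constant, and we truncate the extension to the required range.
\end{proof}

Put $h_z(x)=e^{-\kappa\,\dist_z(x)}/Z(x)$. Then $\log h_z$ is $3\kappa$-Lipschitz on the whole cube. For $x\in\cG$, the function
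\[
K(z\mid x)=h_z(x)\,\mathbf 1[\dist_z(x)\le b/4]
\]
is a probability density on $\T$. Let $\mu'$ be $\mu$ conditioned on $\cG$. Draw $x\sim\mu'$ and then $z\sim K(\cdot\mid x)$. Let $q(z)$ be the density of $z$, and let $\nu_z(x)=\mu'(x)K(z\mid x)/q(z)$ be the law of $x$ given $z$. By construction, the distributions $\nu_z$ average to exactly $\mu'$.

We have $K(z\mid x)\le1/v$ always, and $K(z\mid x)\ge e^{-g}/v$ for $x\in A_z$. So \eqref{eq:balls} and \eqref{eq:near} give
\begin{equation}\label{eq:q}
e^{-2g}\le q(z)\le e^{2g}.
\end{equation}

\subsubsection{The Alternative}

Let $J=\lceil pe^{-r}/v\rceil$. By \eqref{eq:volumes}, $e^{9d}\le J\le2pe^{-r}/v$. Independently draw \emph{centers} $z_1,\dots,z_J$ with density $q$, and \emph{depths} $u_1,\dots,u_J$ uniformly from $\{b/4,\dots,b/2-1\}$. Define the fully supported distribution $\pi\propto\mu W$, where
\[
W(x)=1+\frac pJ\sum_{j=1}^J\frac{h_{z_j}(x)}{q(z_j)}\,\mathbf 1[\dist_{z_j}(x)\le u_j].
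\]
Call an edge a \emph{cliff} if, for some $j$, the function $\dist_{z_j}$ takes the values $u_j$ and $u_j+1$ at its endpoints. In that case $z_j$ touches the edge. We record three properties.
\begin{enumerate}
\item[(P1)] If no center touches $\ell$, then $W=1$ on $\ell$, and so $\pi|_\ell=\mu|_\ell$.
\item[(P2)] If $\ell$ is not a cliff, then $\log W$ changes by at most $3\kappa$ along $\ell$. By Hoeffding's lemma, $\KL(\mu|_\ell\,\|\,\pi|_\ell)\le9\kappa^2/8$.
\item[(P3)] The expected number of centers touching a fixed edge is at most $J\cdot e^{2g}\cdot e^gv\le2pe^{3g-r}\le p$. This follows from Fact~\ref{fact:touch} and \eqref{eq:q}.
\end{enumerate}

\begin{lemma}\label{lem:alt}
Let $\pi^\circ=\frac1{1+p}\big(\mu'+\frac pJ\sum_j\nu_{z_j}\big)$. We always have $\TV(\pi,\pi^\circ)\le2pe^{-g}$ and $D_\Phi(\pi\|\mu)\ge\frac p3\psi(r/2)$. If $\kappa=8r/b$, then $\pi$ is $\eta$-balanced with probability $1-o(1)$.
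\end{lemma}

\begin{proof}
The measure $\mu W$ equals $\mu(\cG)(1+p)\pi^\circ$ plus a nonnegative remainder with two parts. The part outside $\cG$ has mass at most $\tau(1+e^{2g}/v)\le pe^{-g}$. The other part comes from points of $\cG$ with $b/4<\dist_{z_j}(x)\le u_j$. By \eqref{eq:balls}, \eqref{eq:near}, and \eqref{eq:q}, its mass is at most
\[
p\cdot e^{2g}\cdot\frac{e^{-\kappa b/4}}v\cdot e^gv\le pe^{-g}.
\]
Since $\mu W$ has mass at least $1$, the first claim follows.

Let $S$ be the union of the supports of the $\nu_{z_j}$. The decomposition above gives $\pi(S)\ge p/3$, while $\mu(S)\le Je^gv\le2pe^{g-r}$. As $r\ge4g$, the ratio of these is at least $e^{r/2}$. Now apply \eqref{eq:far}.

Finally let $\kappa=8r/b$. By (P3) and independence, a fixed edge is touched by $n$ or more centers with probability at most $1/n!$. So with probability $1-o(1)$, every edge is touched by fewer than $n$ centers. At a point where a term of $W$ is cut off, that term is at most
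\[
\frac p{Jv}\,e^{2g-\kappa b/4}\le e^{r+2g-2r}\le e^{-2g}.
\]
Since $W\ge1$, it changes along every edge by a factor of at most $e^{3\kappa}+ne^{-2g}=1+o(1)$. The distribution $\mu$ is $\frac{1-\beta}2$-balanced and $\frac{1-\beta}2>\eta$, so $\pi$ is $\eta$-balanced.
\end{proof}

\subsubsection{Indistinguishability}

We may assume that the tester is deterministic, receives $Q$ samples at the start, and then makes $Q$ adaptive edge queries. By \eqref{eq:Q}, $Qp\le n$ and $Q\le ne^d<J$. We compare its view under $\mu$ with its view under the random $\pi$.

\paragraph{The samples.}
By Lemma~\ref{lem:alt}, drawing the samples from $\pi^\circ$ in place of $\pi$ changes the experiment by at most $2Qpe^{-g}=o(1)$ in total variation. A sample from $\pi^\circ$ is \emph{marked} with probability $p/(1+p)$, in which case it comes from $\nu_{z_j}$ for a uniform index $j$. Some index is used twice with probability at most $(Qp)^2/J=o(1)$, so we may draw the indices without replacement. By the definition of $q$ and $\nu_z$, the experiment can then be generated as follows.
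\begin{enumerate}
\item Draw the samples $X_1,\dots,X_Q$ independently from $\mu'$.
\item Mark each independently with probability $p/(1+p)$. For each marked $X_s$, draw a center from $K(\cdot\mid X_s)$.
\item Draw the remaining centers with density $q$, and draw all the depths, independently.
\end{enumerate}
The samples are now within $Q\tau=o(1)$ of $Q$ samples from $\mu$.

By Lemma~\ref{lem:decode} and \eqref{eq:volumes}, the points $Y(X_s)$ are pairwise more than $4R+4$ apart, except with probability $2Q^2(v(4R+5)+\tau)=o(1)$. Condition on any samples with this property, and fix an edge $\ell$. The center drawn for $X_s$ is within $R+1$ of $Y(X_s)$. By Fact~\ref{fact:touch}, there is therefore at most one sample whose center could touch $\ell$, and it is marked with probability at most $p$. Together with (P3), the expected number of centers touching $\ell$ is at most $2p$. For each touching center, at most one of its $b/4$ possible depths makes $\ell$ a cliff. Hence
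\begin{equation}\label{eq:edge}
\Pr[\ell\text{ is touched}]\le2p,\qquad\Pr[\ell\text{ is a cliff}]\le8p/b.
\end{equation}

\paragraph{The edge queries.}
Consider three joint laws of the centers, the depths, and the transcript. Under $\mathsf P_0$, all edge queries are answered from $\mu$. Under $\mathsf P_2$, all are answered from $\pi$. Under $\mathsf P_1$, cliffs are answered from $\mu$ and other edges from $\pi$.

Under $\mathsf P_0$, the transcript is independent of the centers and depths, given the samples. So \eqref{eq:edge} applies to each query, even though the queries are adaptive. By the chain rule, (P1), and (P2),
\[
\KL(\mathsf P_0\|\mathsf P_1)\le Q\cdot2p\cdot9\kappa^2/8 .
\]
Pinsker's inequality and \eqref{eq:Q} give $\TV(\mathsf P_0,\mathsf P_1)\le0.04$. A cliff is queried with probability at most $8Qp/b\le0.01$ under $\mathsf P_0$, and hence at most $0.05$ under $\mathsf P_1$. The experiments $\mathsf P_1$ and $\mathsf P_2$ agree until this happens. Thus $\TV(\mathsf P_0,\mathsf P_2)\le0.09$.

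The tester's acceptance probabilities under $\mu$ and under the random $\pi$ therefore differ by at most $0.09+o(1)$. By Lemma~\ref{lem:alt}, those of a correct tester differ by at least $1/3-o(1)$. This proves Proposition~\ref{prop:torus}.\qed

\subsection{Proofs of Propositions~\ref{prop:uniform} and~\ref{prop:fast}}

\begin{proof}[Proof of Proposition~\ref{prop:uniform}]
Let $J=\lceil(n/p)^3\rceil$. Choose $J$ independent uniformly random subcubes of codimension $r$, and let $\nu_j$ be uniform on the $j$th. Put $\pi=\frac1{1+p}(\mu+\frac pJ\sum_j\nu_j)$. The union $S$ of the subcubes has $\pi(S)\ge p/2$ and, for large $C$, $\mu(S)\le J2^{-r}\le e^{-r/2}p/2$. So $D_\Phi(\pi\|\mu)\ge\eps$ by \eqref{eq:far}.

Let $Q\le0.01\,n/(rp)$. As above, up to an error $(Qp)^2/J=o(1)$, we may generate the experiment as follows. Draw $Q$ uniform samples and mark each with probability $p/(1+p)$. Choose a random subcube through each marked sample, and choose the remaining subcubes uniformly. Except with probability $Q^2e^{-n/50}=o(1)$, the samples are pairwise at distance at least $2n/5$. Condition on such samples.

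An edge $(x,i)$ can be biased only if some subcube fixes coordinate $i$ and agrees with $x$ on its other $r-1$ fixed coordinates. Each subcube fixes $i$ with probability $r/n$. All samples but at most one are at distance at least $n/5$ from $x$. For the subcubes of those samples, and for the uniform subcubes, the agreement has conditional probability at most $0.9^{r-1}$. So a fixed edge is biased with probability at most
\[
\frac rn\big(p+J\cdot0.9^{r-1}\big)\le\frac{2pr}n .
\]
A tester that is given fair answers therefore queries a biased edge with probability at most $0.02$. Until it does so, its views under $\mu$ and $\pi$ agree.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fast}]
Let $p=\max\{\eps/\psi(n/3),e^{-n/3}\}$, and let $\pi=(1-p)\mu+p\delta_z$ for a uniform point $z$. Since $p2^n\ge e^{n/3}$, applying \eqref{eq:far} to $\{z\}$ gives $D_\Phi(\pi\|\mu)\ge\eps$. The tester's view agrees with its view under $\mu$ until a sample comes from $\delta_z$ or a queried edge contains $z$. With $Q$ queries, this has probability at most $Q(p+2^{1-n})=O(Qp)$.
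\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}}

Write $H^2(\pi,\mu)=\E_\mu(\sqrt f-1)^2$ and $p_r=\pi\{f\ge e^r\}$. For an edge $\ell$, let $\Delta(\ell)=\TV(\pi|_\ell,\mu|_\ell)$, with $\Delta(\ell)=0$ if $\pi(\ell)=0$. We use two subroutines. The second is standard, and we prove it in Appendix~\ref{app}.

\begin{theorem}[\cite{DKW18}]\label{thm:DKW}
Let $\rho$ be a known distribution on $[k]$. Then $O(\sqrt k\log(1/\delta)/\gamma)$ samples from $\rho'$ suffice to distinguish $\rho'=\rho$ from $H^2(\rho',\rho)\ge\gamma$, with error probability $\delta$.
\end{theorem}

\begin{lemma}[Edge test]\label{lem:edgetest}
Suppose that a random edge $\ell$ can be generated with one call to the General Oracle. Then $\gamma^{-1}\,\mathrm{polylog}(2/(\gamma\delta))$ queries suffice to distinguish $\pi=\mu$ from $\E\,\Delta(\ell)^2\ge\gamma$, with error probability $\delta$.
\end{lemma}

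Draw $x\sim\pi$, $y\sim\mu$, and a uniform $i\in[n]$ independently. Let $x^{(i)}=(y_1,\dots,y_i,x_{i+1},\dots,x_n)$. We apply the edge test to the two quantities
\[
\loc=\E\,\Delta(x,i)^2,\qquad\pth=\E\,\Delta(x^{(i-1)},i)^2 .
\]
Following \cite{GHKO25}, we also give a sample $x\sim\pi$ the \emph{label} $a$ with probability $\rho(a)\mu_a(x)/\mu(x)$. The label has law $\rho_\pi(a)=\rho(a)f_a$, where $f_a=\E_{\mu_a}[f]$.

\subsubsection{Rejection by Local Edges and Labels}

\begin{lemma}\label{lem:local}
Let $r\ge4$ and $B_r=\{a:\rho(a)<e^{-r/2}\}$. If the components are $c$-ATV, then
\[
H^2(\pi,\mu)\le O(n\cdot\loc)+2H^2(\rho_\pi,\rho),\qquad
p_r\le O(n\cdot\loc)+2\rho_\pi(B_r).
\]
If they are $c$-ATE, then also $p_r\le O(\frac nr\cdot\loc)+2\rho_\pi(B_r)$.
\end{lemma}

\begin{proof}
Both $\Ent[f]$ and $\Var[\sqrt f]$ are $1$-homogeneous in $f$. So the contribution of an edge $\ell$ to $\cL_\mu[f]$ or to $\cV_\mu[\sqrt f]$ is $\pi(\ell)$ times the same functional of the density $\pi|_\ell/\mu|_\ell$. Either functional of this density is at most $\chi^2(\pi|_\ell\|\mu|_\ell)\le2\Delta(\ell)^2/\eta$. With Fact~\ref{fact:concave}, we get
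\[
\E_{a\sim\rho}\Var_{\mu_a}[\sqrt f]=O(n\cdot\loc)\ \text{ under ATV},\qquad
\E_{a\sim\rho}\Ent_{\mu_a}[f]=O(n\cdot\loc)\ \text{ under ATE}.
\]
Since $\E_{\mu_a}\sqrt f\le\sqrt{f_a}$, we have $\E_{\mu_a}(\sqrt f-\sqrt{f_a})^2\le2\Var_{\mu_a}[\sqrt f]$. The first claim now follows from $(\sqrt f-1)^2\le2(\sqrt f-\sqrt{f_a})^2+2(\sqrt{f_a}-1)^2$.

Let $S=\{f\ge e^r\}$, so that $p_r=\sum_a\rho(a)\E_{\mu_a}[f\mathbf 1_S]$. The terms with $a\in B_r$ contribute at most $\rho_\pi(B_r)$. For $a\notin B_r$, we have $\mu_a(S)\le\mu(S)/\rho(a)\le p_re^{-r/2}$. The inequality $f\le2(\sqrt f-\E_{\mu_a}\sqrt f)^2+2f_a$ then gives
\[
\E_{\mu_a}[f\mathbf 1_S]\le2\Var_{\mu_a}[\sqrt f]+2e^{-r/2}f_ap_r .
\]
The variational inequality $\E[fh]\le\Ent[f]+\E[f]\log\E[e^h]$, with $h=\frac r2\mathbf 1_S$, gives
\[
\E_{\mu_a}[f\mathbf 1_S]\le\tfrac2r\,\Ent_{\mu_a}[f]+\tfrac2r\,f_ap_r .
\]
In both displays the last term is at most $f_ap_r/2$. Sum with weights $\rho(a)$, use $\sum_a\rho(a)f_a=1$, and rearrange.
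\end{proof}

\subsubsection{Rejection Along Paths}

\begin{lemma}\label{lem:path}
Let $\mu$ be any $\eta$-balanced distribution, and let $r\ge4$. Then
\[
H^2(\pi,\mu)=O(n^2\cdot\pth),\qquad p_r=O\big((n+n^2/r^2)\cdot\pth\big).
\]
If $\pi$ is also $\eta$-balanced, then $p_r=O(\frac{n^2}{r^2}\cdot\pth)$.
\end{lemma}

\begin{proof}
Fix $x$ and $y$. Let $A=\max\{0,\log(f(x)/f(y))\}\in[0,\infty]$ and $\Delta_i=\Delta(x^{(i-1)},i)$. Suppose that $\pi$ is $\eta$-balanced, or that $\Delta_i\le\eta/2$ for all $i$. By induction along the path, every $x^{(i)}$ has positive $\pi$-probability, and all conditional probabilities on these edges are at least $\eta/2$. So $\log f$ changes by at most $4\Delta_i/\eta$ in step $i$. Cauchy--Schwarz gives $\sum_i\Delta_i^2\ge\eta^2A^2/(16n)$. In the remaining case, $\sum_i\Delta_i^2\ge\eta^2/4$.

Thus $\pth=\Omega(\E\min\{A^2,n\}/n^2)$ in general, and $\pth=\Omega(\E[A^2]/n^2)$ for balanced $\pi$. By Markov's inequality, $f(y)\le2$ with probability at least $1/2$. Hence $A\ge r/2$ with probability at least $p_r/2$, which proves both bounds on $p_r$. Finally,
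\[
H^2(\pi,\mu)\le2\Var_\mu[\sqrt f]=2\,\E\big[(1-e^{-A/2})^2\big]\le2\,\E\min\{A^2,1\}.\qedhere
\]
\end{proof}

\subsubsection{The Tester}

Let $r_0\ge4$, let $\mathcal R$ be the set of numbers $2^jr_0\le n\log(1/\eta)$ with $j\ge0$ an integer, and let $s=|\mathcal R|+1$. There is a constant $C_\Phi$ such that $\Phi(u)\le C_\Phi\psi(r_0)(\sqrt u-1)^2$ for all $u\le e^{r_0}$. For $u\le e$ this follows from regularity, and for $u\ge e$ from $\Phi(u)=u\,\psi(\log u)$. Since $f\le\eta^{-n}$, we obtain
\[
D_\Phi(\pi\|\mu)\le C_\Phi\psi(r_0)H^2(\pi,\mu)+\sum_{r\in\mathcal R}\psi(2r)\,p_r .
\]
So $D_\Phi(\pi\|\mu)\ge\eps$ implies that
\begin{equation}\label{eq:cases}
H^2(\pi,\mu)\ge\gamma_0:=\frac\eps{C_\Phi s\,\psi(r_0)}
\qquad\text{or}\qquad
p_r\ge\gamma_r:=\frac\eps{s\,\psi(2r)}\ \text{ for some }r\in\mathcal R .
\end{equation}

For Theorem~\ref{thm:Phi}, take $r_0=C\log(2nk/\eps)$ with $C$ a large constant, and let $\alpha>0$ be a small constant. Run the following tests, each with error probability $1/(10s)$, and reject if any of them rejects.
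\begin{enumerate}
\item Test $\loc$ at threshold $\alpha\gamma_0/n$, and test $H^2(\rho_\pi,\rho)$ at threshold $\gamma_0/4$.
\item For each $r\in\mathcal R$:
\begin{enumerate}
\item In case (B) with $r\ge\sqrt n$, test $\pth$ at threshold $\alpha r^2\gamma_r/n^2$.
\item Otherwise, test $\loc$ at threshold $\alpha r\gamma_r/n$ in case (E), and at threshold $\alpha\gamma_r/n$ in cases (V) and (B). Also draw $\lceil4\log(10s)/\gamma_r\rceil$ labels, and reject if any lies in $B_r$.
\end{enumerate}
\end{enumerate}

Suppose that $\pi=\mu$. A label lies in $B_r$ with probability at most $ke^{-r_0/2}$, and $1/\gamma_r\le\mathrm{poly}(n)/\eps$. So for large $C$, the test for labels in $B_r$ also errs with probability at most $1/(10s)$. There are at most $2s$ tests, and the tester accepts with probability at least $0.8$. If $D_\Phi(\pi\|\mu)\ge\eps$, then \eqref{eq:cases} and Lemmas~\ref{lem:local} and~\ref{lem:path} show that some test rejects with probability at least $0.9$.

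Since $\psi(r_0)$ is polylogarithmic, Step 1 costs $\tO((n+\sqrt k)/\eps)$ queries. For each $r$, Step 2 costs $\tO(\psi(2r)/\eps)$ times $n/r$ in case (E), times $n$ in case (V), and times $\min\{n,n^2/r^2\}$ in case (B). Here $r=O(n)$ and $\Phi$ is moderate, so the total is $\tO((N+\sqrt k)/\eps)$.

For Theorem~\ref{thm:KL}, take $r_0=4$, so that $\gamma_0=\tOm(\eps)$ and $\gamma_r=\tOm(\eps/r)$. For $r\in\mathcal R$ we have $r(n+n^2/r^2)=O(n^2)$. By Lemma~\ref{lem:path}, either alternative in \eqref{eq:cases} gives $\pth=\tOm(\eps/n^2)$. A single edge test therefore suffices, and it uses $\tO(n^2/\eps)$ queries.\qed

\appendix
\section{Deferred Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:freq}}

Draw $w_1,\dots,w_m\in\Lambda$ independently, with probabilities proportional to $e^{-\pi|w|^2/100}$. We show that both properties hold with probability $1-o(1)$.

By Poisson summation, the function $t\mapsto\sum_{w\in\Lambda}e^{-\pi|w-t|^2/100}$ has nonnegative Fourier coefficients, so it is largest at $t=0$. Completing the square then gives $\E\,e^{2\pi\langle w,\xi\rangle}\le e^{100\pi|\xi|^2}$ for all $\xi$. Hence there is an absolute constant $a>0$ with $\E\,e^{a\langle w,\xi\rangle^2}\le2$ for all unit vectors $\xi$. By Markov's inequality,
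\[
\Pr\Big[\sum_j\langle w_j,\xi\rangle^2>4m/a\Big]\le2^me^{-4m}.
\]
Take a union bound over a $\frac12$-net of the unit sphere of size $5^d$. With probability $1-o(1)$, the first property holds with constant $16/a$. In that case $F$ is Lipschitz with the absolute constant $8\pi/\sqrt a$.

Since $\Lambda$ is its own dual, Poisson summation also gives
\[
\E\cos(2\pi\langle w,y\rangle)=\frac{\sum_{w'\in\Lambda}e^{-100\pi|y+w'|^2}}{\sum_{w'\in\Lambda}e^{-100\pi|w'|^2}}\le\sum_{w'\in\Lambda}e^{-100\pi|y+w'|^2}.
\]
The points of $y+\Lambda$ are $\lambda$-separated, where $\lambda=\sqrt{d/20}$. At most one has norm less than $\lambda/2$. By comparing volumes, at most $(j+2)^d$ have norm less than $(j+1)\lambda/2$. So the last sum is at most
\[
e^{-100\pi\|y\|^2}+\sum_{j\ge1}(j+2)^de^{-3j^2d},
\]
which is at most $0.01$ when $\|y\|\ge1/2$ and $d$ is large.

Take a $\zeta$-net of $\T$ of size at most $d^d$, where $\zeta=\min\{1/2,\,0.01\sqrt a/(8\pi)\}$. By Hoeffding's inequality, $F\le0.09$ at all net points with $\|y\|\ge1/2$, except with probability $d^de^{-0.003m}$. This is $o(1)$ when $C_0$ is large. Every $y$ with $\|y\|\ge1$ is within $\zeta$ of such a net point, so $F(y)\le0.1$.\qed

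\subsection{Proof of Lemma~\ref{lem:edgetest}}

We may assume $\gamma\le1$. Let $h=\lceil\log_2(2/\gamma)\rceil$. Then
\[
\E\,\Delta^2\le\frac\gamma2+\sum_{j=1}^h2^{1-j}\Pr[\Delta^2>2^{-j}].
\]
So if $\E\,\Delta^2\ge\gamma$, then $\Pr[\Delta^2>2^{-j}]\ge2^j\gamma/(4h)$ for some $j\le h$.

For each $j\le h$, draw $\lceil4h\log(2/\delta)/(2^j\gamma)\rceil$ edges, and let $T$ be the total number drawn. For each edge drawn at level $j$, use $O(2^j\log(4T/\delta))$ queries to estimate $\pi|_\ell$ to within $2^{-j/2}/3$, with failure probability $\delta/(2T)$. Reject if some estimate at level $j$ differs from $\mu|_\ell$ by more than $2^{-j/2}/2$.

If $\pi=\mu$, the test rejects only when an estimate fails. If $\E\,\Delta^2\ge\gamma$, then with probability at least $1-\delta/2$ some level $j$ draws an edge with $\Delta>2^{-j/2}$, and the test rejects unless that estimate fails. The total number of queries is $\gamma^{-1}\,\mathrm{polylog}(2/(\gamma\delta))$.\qed

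\end{document}
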